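# The Cost of Indistinguishability Obfuscation for Finite-State Supervisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisor obfuscation replaces a supervisor by a control equivalent one that resists covert actuator attackers. We ask whether it can also be an obfuscation in the cryptographic sense: the output should not reveal which of two control equivalent supervisors was the input. Outputs are explicit finite state automata, and the alphabet is part of the input. We prove that such an obfuscator running in polynomial time, with polynomial advice, exists if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. This holds whether or not resilience must be preserved. When it must, the optimal time for a plant with $|Q|$ states has exponential factor $2^{|Q|}$: a subset construction attains it, and no smaller base is possible under the non-uniform strong exponential time hypothesis. Finally, if one-way functions exist, there are plants whose resilient supervisors can carry an arbitrary message that survives every efficient rewriting that keeps control equivalence and resilience.

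*Index terms:* Supervisor obfuscation, control equivalence, actuator attack, indistinguishability, computational complexity

## I. Introduction

A controller deployed on a network can be copied and inspected. Security analyses of discrete-event systems therefore usually grant the attacker the supervisor's full model. That model says more than the closed-loop behavior does. Its state structure, and the entries that normal operation never exercises, record choices made by the designer, such as where an anticipated attack is to be stopped.

Existing defenses protect other things: 1) opacity enforcement hides properties of the current run [1], 2) encrypted supervisory control aims to hide the run-time state [2], and 3) supervisor obfuscation [3]–[5] replaces a supervisor by one that has the same closed-loop behavior and resists covert actuator attackers. Zhu, Lin and Su [3] introduced the third approach. Tai, Lin and Su [4], [5] gave a complete procedure, which computes all resilient supervisors that are control equivalent to a given one. This set depends on the given supervisor only through its closed-loop behavior, so choosing a fixed member would erase every other design choice. However, the time bound in [4] is triply exponential, and its tightness is left open.

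We ask whether design choices can be erased efficiently *when a small, satisfactory supervisor is already at hand*. This is indistinguishability obfuscation in the sense of Barak et al. [6], with control equivalence in place of functional equivalence. To our knowledge, it has not been considered for supervisors.

One might expect a positive answer. Boolean circuits can be obfuscated under well-studied assumptions [7]. Deterministic automata and ordered binary decision diagrams are obfuscated perfectly by minimization (see Goldwasser and Rothblum [8]). Control equivalence is even decidable in polynomial time. Nevertheless, under standard assumptions the answer is negative. Our contributions, all for obfuscators that output explicit automata, are the following.

1. A polynomial-time obfuscator with polynomial advice exists if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$, with or without a resilience requirement (Theorem IV.3). The lower bound needs only one controllable event, and it holds even for obfuscators that often fail and hide only weakly.
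2. A resilience-preserving obfuscator can run in time $2^{|Q|}$ times a polynomial, where $Q$ is the plant's state set. Under the non-uniform strong exponential time hypothesis (SETH), the base 2 is optimal (Theorems III.1 and IV.1). Under ordinary SETH, the same base is optimal for computing a resilient control equivalent supervisor, which is Problem 2 of [4] (Corollary IV.1).
3. If one-way functions exist, suitably constructed plants admit unremovable watermarks in their resilient supervisors (Theorem IV.4). For circuits, in contrast, indistinguishability obfuscation rules out watermarks that preserve functionality exactly [6].

The closest hardness results concern minimization. Finding a smallest control equivalent supervisor is NP-hard [9], and the smallest automaton consistent with a finite sample cannot be approximated within any polynomial of the optimum unless $\mathsf{P}=\mathsf{NP}$ [10]. These results do not settle our question, since an obfuscator is handed a solution and may return one polynomially larger than its entire input. The gap between testing an equivalence and computing canonical representatives is studied in general in [11], [12].

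Our proofs borrow four known ideas. The tournament argument is due to Ko [13] and was applied to unique solutions in [14]. The splitting of independent sets in a graph product appears in [15]. The canonical supervisor is an infimal superlanguage construction in the style of [16], and the watermark uses Lamport's signatures [17].

Section II fixes notation. Section III defines obfuscators and gives the upper bounds, and Section IV gives the lower bounds. Section V concludes. Longer proofs are in the appendices.

## II. Preliminaries

An automaton $G=(Q,\Sigma,\xi,q^{init},Q_m)$ is finite and deterministic, with a partial transition function. We write $En_G(q)$ for the events defined at $q$, $L(G)$ and $L_m(G)$ for the closed and marked behaviors, and $\|$ for synchronous product. The alphabet is partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$, and $P_o$ erases unobservable events. Let $[i:j]=\{i,\dots,j\}$, which is empty if $j<i$.

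Automata are encoded by full transition tables. An *algorithm* may be randomized and may read an advice string of polynomial length that depends only on the input length. It is *uniform* if it uses no advice. With bounded error, polynomial-time algorithms decide exactly the class $\mathsf{P/poly}$ [18]. The inclusion $\mathsf{NP}\subseteq\mathsf{P/poly}$ would collapse the polynomial hierarchy [19].

We use SETH [20] in the following weak form: for no $\epsilon>0$ can a uniform deterministic algorithm decide satisfiability of CNF formulas with $n$ variables and $m$ clauses in time $2^{(1-\epsilon)n}(n+m)^{O(1)}$. *Non-uniform SETH* asserts the same for all bounded-error algorithms in the above sense.

We also use one inapproximability result.

**Theorem II.1 (Zuckerman [21]):** For every $\epsilon>0$, it is NP-hard to approximate the chromatic number of $N$-vertex graphs within a factor $N^{1-\epsilon}$.

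## III. Construction of Canonical Supervisors

We first recall the model of [4] and state our problems. We then outline the approach and construct two obfuscators.

### A. Component models

*1) Plant:* The plant is $G=(Q,\Sigma,\xi,q^{init},Q_d)$, whose marked states are the damage states.

*2) Supervisor:* A supervisor is an automaton $S=(Q_s,\Sigma,\xi_s,q_s^{init})$ with all states marked. Every uncontrollable event is defined at every state, and every unobservable transition is a self-loop. Its state after a string $s$ thus depends only on $P_o(s)$. Its *command* at $q$ is $En_S(q)$, issued initially and after each observable event.

*3) Actuator attacker:* The attacker is a finite automaton that observes the commands and the events in $\Sigma_{o,a}$. It decides which events of $\Sigma_{c,a}\subseteq\Sigma_c\cap\Sigma_{o,a}$ are enabled. Any other event is enabled exactly when it belongs to the current command. If an observable event outside the command occurs, the attacker is detected and the system halts.

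We call $\mathcal E=(G,\Sigma_c,\Sigma_o,\Sigma_{o,a},\Sigma_{c,a})$ a *setting*. The length of an input $(\mathcal E,S)$ is denoted by $L$.

**Definition III.1 (Resilience [4]):** An attacker is *covert* if it is detected on no run. A supervisor is *resilient* if no covert attacker has a run that reaches $Q_d$.

**Definition III.2 (Control equivalence [4]):** Supervisors $S$ and $S'$ are *control equivalent* if $L(G\|S)=L(G\|S')$.

Let $S^+$ be $S$ with a self-loop at every state for every event in $\Sigma_{c,a}\cap\Sigma_{uo}$.

**Lemma III.1:** $S$ is resilient if and only if $L_m(G\|S^+)=\varnothing$.

*Proof:* See Appendix A. ∎

Hence both resilience and control equivalence can be checked in polynomial time.

**Definition III.3 (Obfuscator):** An algorithm $\mathcal O$ is an *obfuscator* if there are constants $\alpha,\beta\ge0$ with $\alpha+\beta<1$ such that the following hold.

- (Correctness) On every input $(\mathcal E,S)$, with probability at least $1-\alpha$, the output is a supervisor control equivalent to $S$.
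- (Hiding) For every uniform deterministic polynomial-time algorithm $\mathcal D$ and all sufficiently large $L$,
$$\big|\Pr[\mathcal D(z,\mathcal O(\mathcal E,S_0))=1]-\Pr[\mathcal D(z,\mathcal O(\mathcal E,S_1))=1]\big|\le\beta$$
whenever $S_0$ and $S_1$ are control equivalent and have equally many states, the inputs have length $L$, and $|z|\le L$.

A *resilient obfuscator* is defined in the same way, except that all input supervisors are resilient and a correct output must also be resilient. An obfuscator of either kind is *canonical* if it is deterministic, always correct, and gives identical outputs on control equivalent inputs.

**Problem 1:** Do polynomial-time obfuscators, or polynomial-time resilient obfuscators, exist?

**Problem 2:** How much time does a resilient obfuscator need?

**Remark III.1:** The usual cryptographic definition requires negligible $\alpha$ and $\beta$. Ours is weaker, which strengthens the lower bounds. The case $\alpha+\beta=1$ is trivial: output $S$ with probability $\beta$, and a fixed string otherwise. Our upper bounds are canonical, so they meet the usual definition as well.

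**Remark III.2:** As in [3]–[5], the output is an explicit automaton, and this is essential. The minimal automaton of $L(G\|S)$ is computable in polynomial time, and a program could estimate its state online. Such a program hides $S$, but it is not a supervisor automaton, and the polynomial resilience test of Lemma III.1 does not apply to it.

### B. Main idea

For the upper bounds we select one representative of each control equivalence class.

For the lower bounds we take two instances $I$ and $J$ of a hard problem and build one closed loop with two properties. A solution of either instance yields a small supervisor for it. Conversely, every acceptable supervisor yields a solution of one of the two instances.

An obfuscator has to hide which solution it started from. It must therefore turn a solution of $I$ into one of $J$, or the reverse. A tournament argument then shows that a short list of solved instances suffices to solve all the others.

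### C. Generation of canonical supervisors

Let $K=L(G\|S)$. For $v\in\Sigma_o^*$, put
$$\gamma_K(v)=\Sigma_{uc}\cup\{\sigma\mid s\sigma\in K\text{ for some }s\text{ with }P_o(s)=v\}.$$
Let $S^\downarrow$ be the minimal supervisor that issues $\gamma_K(v)$ after each observation $v$ that it allows. Its states are numbered in breadth-first order.

**Theorem III.1:** A uniform deterministic algorithm computes $S^\downarrow$ in time $2^{|Q|}L^{O(1)}$, and in polynomial time if $\Sigma_{uo}=\varnothing$. The supervisor $S^\downarrow$ is control equivalent to $S$, and it is resilient whenever some supervisor control equivalent to $S$ is resilient. In particular, this algorithm is both a canonical obfuscator and a canonical resilient obfuscator.

*Proof:* See Appendix B. ∎

**Proposition III.1:** If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then there are polynomial-time canonical obfuscators of both kinds.

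*Proof:* Consider the supervisors that are control equivalent to $S$ and, for the second kind, resilient. Among those with the fewest states, output the lexicographically first. It depends only on the equivalence class and has at most $|Q_s|$ states. Both conditions are checkable in polynomial time, so prefix search finds it with polynomially many NP queries. The advice answers these queries. ∎

## IV. Lower Bounds for Supervisor Obfuscation

We first isolate the tournament argument. We then encode satisfying assignments in resilient supervisors, and graph colorings in arbitrary supervisors.

### A. Transfer of solutions through an obfuscator

Fix an obfuscator $\mathcal O$ of either kind, and let $\delta=(1-\alpha-\beta)/2>0$. Fix also a search problem whose solutions are checkable in polynomial time, and a uniform deterministic polynomial-time algorithm $\mathrm{Ex}$.

**Lemma IV.1:** Let $\ell$ be sufficiently large, and let $\mathcal U$ be a set of instances of length $\ell$. Suppose that each pair $\{I,J\}$ of distinct members has a setting $\mathcal E_{\{I,J\}}$ and supervisors $S_{I,J}$ and $S_{J,I}$ such that:

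1. The two supervisors are control equivalent, have equally many states, and give inputs of length at least $2\ell$. They are resilient if $\mathcal O$ is a resilient obfuscator.
2. For every correct output $S'$ of $\mathcal O$ on either input, $\mathrm{Ex}(\{I,J\},S')$ is a solution of $I$ or of $J$.

Say that $I$ *helps* $J$ if $\mathrm{Ex}(\{I,J\},\mathcal O(\mathcal E_{\{I,J\}},S_{I,J}))$ solves $J$ with probability at least $\delta$. Then there is a set $\mathcal B\subseteq\mathcal U$ of at most $\ell+1$ instances such that every member of $\mathcal U-\mathcal B$ is helped by a member of $\mathcal B$.

*Proof:* See Appendix C. ∎

In both applications, $S_{I,J}$ is built from a solution of $I$ without knowing a solution of $J$.

### B. Satisfying assignments encoding

Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_n$ and $m$ clauses, none containing both a variable and its negation. We identify an assignment with the set $X\subseteq[1:n]$ of its true variables, and read it as the number $\mathrm{val}(X)=\sum_{j\in X}2^{j-1}$. For a clause $C$, let $\mathrm{pos}(C)$ and $\mathrm{neg}(C)$ be the indices of its positive and negative literals.

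We build a binary counter that can be incremented only past assignments that falsify $\varphi$. Damage will correspond to overflow. A satisfying assignment is then a barrier that the counter cannot cross.

A *step* is a pair $\mu=(C,i)$, with $C$ a clause and $i\in[1:n+1]$, for which the sets
$$T_\mu=\mathrm{neg}(C)\cup[1:i-1],\qquad Z_\mu=\mathrm{pos}(C)\cup\{i\}$$
are disjoint. Let $M$ be the set of steps. A step is an *overflow* if $i=n+1$. For any other step, put
$$f_\mu(X)=\{i\}\cup\{j\in X\mid j>i,\ j\notin\mathrm{pos}(C)\}.$$

**Lemma IV.2:**

1. If $X$ falsifies $\varphi$, there is a step $\mu$ with $T_\mu\subseteq X$ that is an overflow or satisfies $\mathrm{val}(f_\mu(X))=\mathrm{val}(X)+1$.
2. Suppose that $W$ satisfies $\varphi$, $\mathrm{val}(X)\le\mathrm{val}(W)$ and $T_\mu\subseteq X$. Then $\mu$ is not an overflow, and $\mathrm{val}(f_\mu(X))\le\mathrm{val}(W)$.

*Proof:* Let $\mu=(C,i)$ be a step with $T_\mu\subseteq X$, and put $X'=X-Z_\mu$. Then $X'$ falsifies $C$, contains $[1:i-1]$, and omits $i$. So $X'=[1:n]$ if $\mu$ is an overflow, and otherwise $\mathrm{val}(f_\mu(X))=\mathrm{val}(X')+1$.

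For item 1, take a clause $C$ falsified by $X$ and the least $i\ge1$ outside $X$. Then $T_\mu\subseteq X$ and $Z_\mu\cap X=\varnothing$, so $\mu=(C,i)$ is a step and $X'=X$.

For item 2, we have $X'\ne W$ and $\mathrm{val}(X')\le\mathrm{val}(W)$. Thus $\mathrm{val}(X')<\mathrm{val}(W)$, which gives both claims. ∎

**The setting $\mathcal E_\varphi$.** The events are
$$\Sigma_o=\{\tau\}\cup\{\mu,\bar\mu\mid\mu\in M\},\qquad\Sigma_{uo}=\{g,e,u_0,\dots,u_n\},$$
with $\Sigma_{uc}=\{g\}$ and $\Sigma_{c,a}=\Sigma_{o,a}=\{e\}$. The plant has $n+6$ states: the *cells* $0,\dots,n$, and $q^{init}$, $\mathsf{root}$, $\mathsf{wait}$, $\mathsf{pass}$ and $\mathsf{dam}$. Only $\mathsf{dam}$ is a damage state. The transitions are:

1. $q^{init}\xrightarrow{g}\mathsf{root}\xrightarrow{g}0$. Every observable event is a self-loop at $\mathsf{root}$.
2. At cell $j$, the events $u_j$, $\tau$ and all $\mu\in M$ are self-loops.
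3. For each non-overflow step $\mu=(C,i)$, we have $(i-1)\xrightarrow{\bar\mu}i$, and $j\xrightarrow{\bar\mu}j$ for $j\in[i+1:n]-\mathrm{pos}(C)$.
4. $q^{init}\xrightarrow{e}\mathsf{wait}$, and $\mathsf{wait}\xrightarrow{u_j}\mathsf{pass}$ for all $j\in[0:n]$.
5. $\mathsf{pass}\xrightarrow{\bar\mu}\mathsf{dam}$ for each overflow $\mu$. Every other observable event leads from $\mathsf{pass}$ to $\mathsf{wait}$.

**The reference supervisor $S_\varphi$.** Its states are the initial state $\mathsf{home}$ and the pairs $(\mu,t)$ with $\mu\in M$ and $t\in[1:n]$. Its observable transitions form one cycle for each step:
$$\mathsf{home}\xrightarrow{\mu}(\mu,1)\xrightarrow{\tau}\cdots\xrightarrow{\tau}(\mu,n)\xrightarrow{\bar\mu}\mathsf{home}.$$
Each state $p$ has a *test index* $\theta(p)$. We set $\theta(\mu,t)=t$ if $t\in T_\mu$, and $\theta(p)=0$ in all other cases. The unobservable events enabled at $p$ are $g$ and $u_{\theta(p)}$.

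The counter is the set of cells in $[1:n]$ that the supervisor considers possible. While cell $j$ is possible, control equivalence forces it to enable the test $u_j$ when that test is due. The attacked plant needs these same tests in order to advance.

**Proposition IV.1:** From $\varphi$ and a satisfying assignment $W$, one can compute in polynomial time a resilient supervisor $S_W$ that is control equivalent to $S_\varphi$ and has exactly $(n+2)(1+n|M|)$ states.

*Proof:* See Appendix D. ∎

**Proposition IV.2:** From $\varphi$ and any resilient supervisor with $R$ states that is control equivalent to $S_\varphi$, one can compute a satisfying assignment of $\varphi$ in time $R\,(n+m+\log R)^{O(1)}$.

*Proof:* See Appendix E. ∎

**Example IV.1** Let $\varphi=C_1\wedge C_2$ with $C_1=x_1\vee x_2$ and $C_2=\neg x_1\vee\neg x_2$. The steps are $\mu_1=(C_1,1)$ and the overflow $\mu_2=(C_2,3)$. Under $S_\varphi$, an attacker that enables $e$ permits the damage string $e\,u_0\,\mu_2\,u_1\,\tau\,u_2\,\bar\mu_2$. The supervisor $S_{\{1\}}$ cuts this string at $u_2$, whereas $S_{\{2\}}$ cuts it at $u_1$. The difference is invisible in the absence of attack.

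**Theorem IV.1:** Suppose that a resilient obfuscator runs in time $2^{c|Q|}L^{O(1)}$ for a constant $c\ge0$. Then CNF satisfiability has a randomized algorithm with polynomial advice that runs in time $2^{cn}(n+m)^{O(1)}$. Hence $c<1$ contradicts non-uniform SETH, and $c=0$ implies $\mathsf{NP}\subseteq\mathsf{P/poly}$. This holds even if the obfuscator handles only settings with one attackable event.

*Proof:* See Appendix F. ∎

**Corollary IV.1:** In time $2^{|Q|}L^{O(1)}$, one can compute a resilient supervisor control equivalent to $S$ or report that none exists. Under SETH, for no $\epsilon>0$ can a uniform deterministic algorithm find one in time $2^{(1-\epsilon)|Q|}L^{O(1)}$, even when a solution with at most $|Q||Q_s|$ states is promised.

*Proof:* For the first claim, compute $S^\downarrow$ and apply Lemma III.1. For the second, run the supposed algorithm on $(\mathcal E_\varphi,S_\varphi)$, stopping it at its time bound. If $\varphi$ is satisfiable, the promise holds by Proposition IV.1, and Proposition IV.2 recovers a satisfying assignment. Accepting exactly when one is recovered contradicts SETH. ∎

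### C. Graph colorings encoding

We now drop resilience. Extraction from supervisors of arbitrary size is no longer available, so we use the fact that an efficient obfuscator has a small output.

Let $H$ be a simple graph with vertex set $V$, and let $k\ge1$. In the setting $\mathcal E_{H,k}$, the plant announces $k$ vertices. It then asks which endpoint of a given edge was announced in position $i$.

The unobservable events are $\langle i,x\rangle$ for $i\in[1:k]$ and $x\in V$. The observable events are the vertices, the *queries* $[i,x,y]$ for $i\in[1:k]$ and ordered pairs $(x,y)$ of adjacent vertices, and one further event $\sigma$. Only $\sigma$ is controllable, and $\Sigma_{c,a}=\Sigma_{o,a}=\varnothing$. The transitions are:

1. $q^{init}\xrightarrow{\langle i,x\rangle}(i,x,0)$.
2. $(i,x,t-1)\xrightarrow{y}(i,x,t)$ for $t\in[1:k]$ and $y\in V$, provided that $t\ne i$ or $y=x$.
3. $(i,x,k)\xrightarrow{[i,x,y]}\mathsf{yes}$ and $(i,x,k)\xrightarrow{[i,y,x]}\mathsf{no}$ for each neighbor $y$ of $x$.
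4. $\mathsf{yes}\xrightarrow{\sigma}\mathsf{end}$ and $\mathsf{no}\xrightarrow{\sigma}\mathsf{dam}$, where $\mathsf{dam}$ is the damage state.

Let $K_H$ be the set of plant strings that do not reach $\mathsf{dam}$.

We apply this construction to a product $H_0\times H_1$. Its vertices are pairs, and two pairs are adjacent when they are adjacent in both coordinates.

**Proposition IV.3:** Fix $k$. Let $H=H_0\times H_1$, where each factor has $N$ vertices. The following can be computed in time polynomial in the size of the given data.

1. From a proper coloring of either factor with colors in $[1:\kappa]$, $\kappa\le N$: a supervisor with closed-loop behavior $K_H$ and exactly $1+\sum_{t=0}^k\kappa^t$ states.
2. From any supervisor with closed-loop behavior $K_H$ and $R$ states: a proper coloring of one of the factors with at most $4R^{1/k}\ln N+1$ colors.

*Proof:* See Appendix G. ∎

**Theorem IV.2:** If a polynomial-time obfuscator exists, then $\mathsf{NP}\subseteq\mathsf{P/poly}$. This holds even if it handles only settings with $|\Sigma_c|=1$, $\Sigma_c\subseteq\Sigma_o$ and $\Sigma_{c,a}=\varnothing$.

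*Proof:* See Appendix H. ∎

**Theorem IV.3:** For algorithms with polynomial advice, the following are equivalent:

1. A polynomial-time obfuscator exists.
2. A polynomial-time resilient obfuscator exists.
3. Polynomial-time canonical obfuscators of both kinds exist.
4. $\mathsf{NP}\subseteq\mathsf{P/poly}$.

*Proof:* Items 1 and 2 each imply item 4, by Theorems IV.2 and IV.1. Item 4 implies item 3 by Proposition III.1. Item 3 implies items 1 and 2 by definition. ∎

### D. Generation of watermarked supervisors

A failure of hiding could, in principle, leak only one bit. Under a cryptographic assumption, an entire chosen message can be made to survive.

A polynomial-time function $F$ is *one-way* if every polynomial-time algorithm, given $1^\lambda$ and $F(x)$ for a uniform $x\in\{0,1\}^\lambda$, finds a preimage with probability $\lambda^{-\omega(1)}$.

**Theorem IV.4:** Assume that a one-way function exists. Then one can sample, in time polynomial in $\lambda$, a public formula $\varphi$ and a secret key with the following properties.

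1. For every $z\in\{0,1\}^\lambda$, the key yields in polynomial time a resilient supervisor $S^z$ for $\mathcal E_\varphi$. All $S^z$ are control equivalent and have equally many states.
2. There is a polynomial-time reader, which uses $\varphi$ but not the key, with this guarantee. For every polynomial-time algorithm $\mathcal R$ and every $z$, the probability that $\mathcal R(\varphi,S^z)$ is resilient and control equivalent to $S^z$, yet is not read as $z$, is $\lambda^{-\omega(1)}$. The probability is over the sampling and the coins of $\mathcal R$.

*Proof:* See Appendix I. ∎

## V. Conclusions

Under partial observation, explicit supervisors cannot be obfuscated in polynomial time unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, although their equivalence is easy to test. If resilience must be preserved, the subset construction has the optimal exponential base under non-uniform SETH.

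Two questions remain. Without the resilience requirement, we exclude only polynomial time, and we do not know whether quasi-polynomial time suffices. Our constructions also use growing alphabets, so the optimal base for a fixed alphabet is open.

## Appendix A: Proof of Lemma III.1

On a run of a covert attacker, every observable event belongs to the current command. Every unobservable event belongs to the command or to $\Sigma_{c,a}$. The plant string therefore lies in $L(G\|S^+)$, and a run reaching damage gives $L_m(G\|S^+)\ne\varnothing$.

Conversely, consider the attacker that stores the latest command $\gamma$ and enables exactly the events of $\Sigma_{c,a}\cap(\gamma\cup\Sigma_{uo})$. It is finite and changes state only on commands. No observable event outside $\gamma$ can occur, so it is covert. The plant strings it permits are exactly those of $L(G\|S^+)$. ∎

## Appendix B: Proof of Theorem III.1

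For $v\in P_o(K)$, let $p$ be the state of $S$ after $v$. Let $X\subseteq Q$ be the set of plant states reached by strings of $K$ with observation $v$. Then
$$\gamma_K(v)=\Sigma_{uc}\cup\Big(En_S(p)\cap\bigcup_{q\in X}En_G(q)\Big).$$
For $v\notin P_o(K)$, we have $\gamma_K(v)=\Sigma_{uc}$.

The next pair $(p,X)$ is computable in polynomial time from the current pair and the observed event. The reachable pairs, together with a sink for observations outside $P_o(K)$, thus form a supervisor that issues the commands $\gamma_K$. It has at most $|Q_s|2^{|Q|}+1$ states. If $\Sigma_{uo}=\varnothing$, every $X$ is a singleton.

The language of this supervisor depends only on $\mathcal E$ and $K$. Minimization by Hopcroft's algorithm [22] preserves commands and self-loops. Breadth-first numbering then gives a table that depends only on $\mathcal E$ and $K$, within the stated time.

Let $S'$ be control equivalent to $S$. If $s\sigma\in K$, then $S'$ enables $\sigma$ after the observation $P_o(s)$. So its command after any observation $v$ that it allows contains $\gamma_K(v)$. Induction on strings gives
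$$L(S^\downarrow)\subseteq L(S'),\qquad L((S^\downarrow)^+)\subseteq L(S'^+).$$
Also $K\subseteq L(S^\downarrow)$, by the definition of $\gamma_K$. Taking $S'=S$ in the first inclusion proves control equivalence. The second inclusion and Lemma III.1 prove the resilience claim. ∎

## Appendix C: Proof of Lemma IV.1

We first show that, of any two distinct $I,J\in\mathcal U$, one helps the other. Let $\mathcal D$, on input $z=IJ$ and $S'$, accept exactly when $\mathrm{Ex}(\{I,J\},S')$ solves $I$. This is one fixed polynomial-time algorithm, so the hiding condition applies for all large $\ell$.

Suppose that neither instance helps the other. On input $S_{I,J}$, the output of $\mathcal O$ is correct with probability at least $1-\alpha$, and it yields a solution of $J$ with probability less than $\delta$. Hence $\mathcal D$ accepts with probability greater than $1-\alpha-\delta$. On input $S_{J,I}$, it accepts with probability less than $\delta$. The difference exceeds $1-\alpha-2\delta=\beta$, a contradiction.

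Consequently, among any $r\ge1$ members of $\mathcal U$, some member helps at least $(r-1)/2$ others. Put it in $\mathcal B$, and discard it together with those it helps. Fewer than $r/2$ members remain. Since $|\mathcal U|\le2^\ell$, at most $\ell+1$ rounds exhaust $\mathcal U$. ∎

## Appendix D: Proof of Proposition IV.1

*Construction.* Let $\mathcal Y$ consist of $W$ and the sets
$$[1:j-1]\cup(W\cap[j+1:n]),\qquad j\in W.$$
There are at most $n+1$ members, each of value at most $\mathrm{val}(W)$. Every $X$ with $\mathrm{val}(X)\le\mathrm{val}(W)$ is contained in a member: if $X\ne W$, take the largest $j$ at which they differ.

The states of $S_W$ are the pairs $(p,Y)$, where $p$ is a state of $S_\varphi$ and $Y\in\mathcal Y\cup\{\top\}$. The initial state is $(\mathsf{home},W)$. The transitions are as follows.

- Observable events are enabled, and update $p$, exactly as in $S_\varphi$.
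- Only an event $\bar\mu$ changes $Y$. If $Y\ne\top$ and $T_\mu\subseteq Y$, the new value is a fixed member of $\mathcal Y$ containing $f_\mu(Y)$, which exists by item 2 of Lemma IV.2. Otherwise the new value is $\top$.
- The event $g$ is always enabled. The event $u_{\theta(p)}$ is enabled exactly when $Y=\top$ or $\theta(p)\in Y\cup\{0\}$. No other unobservable event is enabled.

We add unreachable states to obtain the stated number.

*Control equivalence.* Clearly $L(S_W)\subseteq L(S_\varphi)$. We prove two statements by induction on $s\in L(G\|S_\varphi)$. First, $s\in L(S_W)$. Second, if $s$ leads the plant to a cell $j\ge1$ and $S_W$ to $(p,Y)$, then $Y=\top$ or $j\in Y$.

The only events that $S_\varphi$ enables and $S_W$ may disable are tests $u_j$ with $j\ge1$. As $S_\varphi$ disables $e$, such a test occurs only at cell $j$. The second statement shows that $S_W$ enables it there.

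The second statement can be affected only by an event $\bar\mu$, say with $\mu=(C,i)$. Suppose that this event leads to a cell $j\ge1$ and to a value $Y'\ne\top$. Then the previous value $Y$ is not $\top$, and $f_\mu(Y)\subseteq Y'$. Either $j=i$, or the plant was already at $j$, with $j>i$, $j\notin\mathrm{pos}(C)$ and $j\in Y$. In both cases $j\in f_\mu(Y)\subseteq Y'$.

*Resilience.* A string of $G\|S_W^+$ that reaches $\mathsf{dam}$ must start with $e$ and then alternate tests with observable events. Consider any string of this form.

Suppose that it completes the cycle of a step $\mu$, having entered the cycle with $Y\ne\top$. At each state $((\mu,t),Y)$ the plant executed a test, which can only have been $u_{\theta(\mu,t)}$. Hence $T_\mu\subseteq Y$. By Lemma IV.2, $\mu$ is not an overflow, and the next cycle again starts with a member of $\mathcal Y$.

Since initially $Y=W$, no overflow cycle is ever completed. So $\mathsf{dam}$ is unreachable, and Lemma III.1 applies. ∎

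## Appendix E: Proof of Proposition IV.2

Let $S'$ be the given supervisor, and put $P=G\|S_\varphi\|S'$. Control equivalence gives $L(G\|S_\varphi)\subseteq L(S')$. Therefore:

$(*)$ From a reachable state $(q,p,y)$ of $P$, every string that $G\|S_\varphi$ can execute from $(q,p)$ can also be executed by $S'$ from $y$.

For each state $y$ of $S'$, define
$$X_y=\{j\in[1:n]\mid(j,\mathsf{home},y)\text{ is reachable in }P\}.$$
The algorithm computes these sets by a search of $P$ and returns one that satisfies $\varphi$. This takes the stated time. It remains to show that one of them does.

Call $y$ *armed* if $(\mathsf{root},\mathsf{home},y)$ is reachable in $P$ and $(\mathsf{wait},y)$ is reachable in $G\|S'^+$. The strings $g$ and $e$ show that the initial state is armed. Choose an armed $y$ with $\mathrm{val}(X_y)$ as large as possible, and suppose that $X_y$ falsifies $\varphi$. Let $\mu=(C,i)$ be the step given by item 1 of Lemma IV.2, so that $T_\mu\subseteq X_y$.

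Put $\omega=\mu\,\tau^{n-1}\bar\mu$. Applying $(*)$ at $(\mathsf{root},\mathsf{home},y)$ shows that $S'$ executes $\omega$ from $y$, ending in some state $y'$. It also shows that $(\mathsf{root},\mathsf{home},y')$ is reachable.

For $t\in[0:n]$, let $p_t$ and $y_t$ be the states of $S_\varphi$ and $S'$ after the first $t$ events of $\omega$, starting from $\mathsf{home}$ and $y$. Let $j_t=\theta(p_t)$, so that $j_t\in X_y\cup\{0\}$. The state $(j_t,\mathsf{home},y)$ is reachable in $P$; for $j_t=0$, use $g$ from $\mathsf{root}$.

The first $t$ events of $\omega$ are self-loops at cell $j_t$, and after them $G\|S_\varphi$ can execute $u_{j_t}$. By $(*)$, $S'$ enables $u_{j_t}$ at $y_t$. Hence $G\|S'^+$ can execute
$$u_{j_0}\,\mu\,u_{j_1}\,\tau\,u_{j_2}\cdots\tau\,u_{j_n}\,\bar\mu$$
from $(\mathsf{wait},y)$. If $\mu$ is an overflow, this string reaches $\mathsf{dam}$, contradicting resilience. Otherwise it reaches $(\mathsf{wait},y')$, so $y'$ is armed.

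We have $i-1\in X_y\cup\{0\}$, and $\omega$ takes cell $i-1$ to cell $i$. It also keeps in place every cell $j\in X_y$ with $j>i$ and $j\notin\mathrm{pos}(C)$. Thus $f_\mu(X_y)\subseteq X_{y'}$, and
$$\mathrm{val}(X_{y'})\ge\mathrm{val}(f_\mu(X_y))=\mathrm{val}(X_y)+1.$$
This contradicts the choice of $y$. So $X_y$ satisfies $\varphi$. ∎

## Appendix F: Proof of Theorem IV.1

Tautological clauses can be deleted, so we assume there are none. Fix $n$ and $m$, and encode the formulas with these parameters by strings of one length $\ell=O(nm)$. Let $\mathcal U$ be the set of satisfiable ones, and fix a satisfying assignment for each.

For distinct formulas $I<J$ in lexicographic order, put
$$\varphi=\bigwedge_{C\in I}(C\vee x_{n+1})\ \wedge\ \bigwedge_{C\in J}(C\vee\neg x_{n+1}).$$
A satisfying assignment of either formula extends to one of $\varphi$. Conversely, a satisfying assignment of $\varphi$ restricts to one of $I$ or of $J$.

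For $I,J\in\mathcal U$, take the setting $\mathcal E_\varphi$. Its plant has $n+7$ states. Let $S_{I,J}$ and $S_{J,I}$ be the supervisors that Proposition IV.1 builds from the fixed assignments of $I$ and $J$, respectively. The input length is polynomial in $n+m$, and equal padding with unreachable states ensures that it is at least $2\ell$. Proposition IV.2 supplies $\mathrm{Ex}$. So Lemma IV.1 gives a set $\mathcal B$.

The advice consists of $\mathcal B$, the assignments of its members, and the advice of $\mathcal O$ for the polynomially many relevant input lengths.

On an input formula $J$, accept if $J\in\mathcal B$. Otherwise, for each $I\in\mathcal B$, construct $S_{I,J}$ from the stored assignment of $I$. This is possible, and gives a resilient supervisor, whether or not $J$ is satisfiable. Run $\mathcal O$ and then $\mathrm{Ex}$, and accept if a satisfying assignment of $J$ appears.

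An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $\delta$, which a constant number of repetitions raises to $2/3$. Each output of $\mathcal O$ has at most $2^{cn}(n+m)^{O(1)}$ states, so Proposition IV.2 gives the claimed total time. ∎

## Appendix G: Proof of Proposition IV.3

*Item 1.* Color each vertex of $H$ by the color of its coordinate in the colored factor. This is a proper coloring $\chi$ of $H$.

The supervisor's states are the color sequences of length at most $k$, and a state $\mathsf{on}$. It starts at the empty sequence. At a sequence shorter than $k$, a vertex $y$ appends $\chi(y)$. At a sequence $(c_1,\dots,c_k)$, the query $[i,x,y]$ leads to $\mathsf{on}$ if $c_i=\chi(x)$. All remaining uncontrollable transitions are self-loops. The event $\sigma$ is defined only at $\mathsf{on}$, as a self-loop.

Suppose that the query is $[i,x,y]$. If the plant reaches $\mathsf{yes}$, the $i$-th vertex was $x$, so $\sigma$ is enabled. If it reaches $\mathsf{no}$, the $i$-th vertex was $y$, and $\chi(y)\ne\chi(x)$, so $\sigma$ is disabled. The closed-loop behavior is therefore $K_H$.

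*Item 2.* Let $S'$ be the given supervisor, and put $\rho=R^{1/k}$. We proceed in three steps.

**Step 1.** In any nonempty $U\subseteq V$, we can find an independent set of $H$ with at least $|U|/\rho$ vertices.

Vertices are uncontrollable, so $S'$ can execute every word in $V^k$. Suppose that two such words $v$ and $v'$ lead to the same state, and that their $i$-th letters $x$ and $y$ are adjacent. The strings
$$\langle i,x\rangle\,v\,[i,x,y]\qquad\text{and}\qquad\langle i,y\rangle\,v'\,[i,x,y]$$
lead the plant to $\mathsf{yes}$ and $\mathsf{no}$, respectively, and lead $S'$ to one state. That state would have to both enable and disable $\sigma$, which is impossible.

Now group the words of $U^k$ by the state they reach. Some group has at least $|U|^k/R$ words. Its $k$ coordinate projections are independent sets, and the product of their sizes is at least the size of the group. The largest therefore has at least $|U|/\rho$ vertices.

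**Step 2.** Given nonempty vertex sets $U_0$ and $U_1$ of the two factors, we can find, for some $b\in\{0,1\}$, an independent set of $H_b$ inside $U_b$ with at least $|U_b|/(2\rho)$ vertices.

Apply Step 1 to $U_0\times U_1$, obtaining $A$. Let $A_0$ contain those $(x_0,x_1)\in A$ for which no neighbor $y_0$ of $x_0$ has $(y_0,x_1)\in A$. Define $A_1$ symmetrically. A point outside both sets would give two adjacent members $(y_0,x_1)$ and $(x_0,y_1)$ of $A$. Hence $A=A_0\cup A_1$.

By symmetry, assume $|A_0|\ge|A|/2$. For some $x_1\in U_1$, the set $\{x_0\mid(x_0,x_1)\in A_0\}$ has at least $|U_0|/(2\rho)$ elements. It is independent in $H_0$ by the definition of $A_0$.

**Step 3.** Let $U_0$ and $U_1$ be the uncolored vertices of the two factors. While both are nonempty, apply Step 2 and give the resulting set a new color.

Each round multiplies $|U_0||U_1|$ by at most $1-1/(2\rho)$. After $t$ rounds this product is at most $N^2\exp(-t/(2\rho))$, which is less than 1 once $t>4\rho\ln N$. So one factor is completely colored within $4\rho\ln N+1$ rounds. For fixed $k$, all steps take polynomial time. ∎

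## Appendix H: Proof of Theorem IV.2

Let $\mathcal O$ run in time at most $L^\nu$ on large inputs, for an integer $\nu\ge1$. Put $k=28\nu$ and $\epsilon=1/k$.

For large $N$, let $\mathcal U$ be the set of $N$-vertex graphs that can be colored with $\kappa=\lfloor N^\epsilon\rfloor$ colors. Encode them with $\ell=N^2$ bits, and fix one such coloring for each. A *solution* of a graph is a proper coloring with at most $\sqrt N$ colors.

For distinct $H_0<H_1$ in $\mathcal U$, take the setting $\mathcal E_{H_0\times H_1,k}$. Take the two supervisors that item 1 of Proposition IV.3 builds from the fixed colorings. They are control equivalent and have the same number of states, which is $O(\kappa^k)=O(N)$.

The plant has $\Theta(N^2)$ states and between $N^2$ and $O(N^4)$ events. Hence $2\ell\le L\le N^7$ for large $N$. A correct output of $\mathcal O$ therefore has $R\le N^{7\nu}$ states, and $R^{1/k}\le N^{1/4}$. Item 2 of Proposition IV.3 colors one of the two graphs with at most
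$$4N^{1/4}\ln N+1\le\sqrt N$$
colors. So Lemma IV.1 applies and gives a set $\mathcal B$. Use $\mathcal B$, its colorings, and the required advice of $\mathcal O$ as advice.

On an $N$-vertex input graph $J$, return the stored coloring if $J\in\mathcal B$. Otherwise pair $J$ with each $I\in\mathcal B$, and build the supervisor from the coloring of $I$. Run $\mathcal O$ and the extraction $O(N^2)$ times. Return the best proper coloring of $J$ found, or the coloring with $N$ colors if none is found.

For each $J\in\mathcal U$, the probability of missing a solution is less than $2^{-N^2}$. Some choice of coins therefore works for all of $\mathcal U$, and we add it to the advice.

If $J\in\mathcal U$, the algorithm uses at most $\sqrt N\le N^{1-\epsilon}$ colors. Otherwise it uses at most $N$ colors, while the chromatic number exceeds $N^\epsilon$. In both cases the approximation ratio is at most $N^{1-\epsilon}$. Theorem II.1 now gives $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

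## Appendix I: Proof of Theorem IV.4

The key consists of independent uniform strings $a_{i,b}\in\{0,1\}^\lambda$, for $i\in[1:\lambda]$ and $b\in\{0,1\}$. Let $h_{i,b}=F(a_{i,b})$.

Build a circuit that accepts $(z,a_1,\dots,a_\lambda)$ exactly when $F(a_i)=h_{i,z_i}$ for every $i$. Let $\varphi$ be its usual CNF encoding, with one variable for each input and each gate. It depends on the key only through the $h_{i,b}$.

The strings $a_{i,z_i}$ give a satisfying assignment $W_z$. Set $S^z=S_{W_z}$. Item 1 follows from Proposition IV.1. The reader applies Proposition IV.2 and returns the message part of the assignment found.

Suppose that, for some $\mathcal R$ and $z$, the event in item 2 has probability $\eta$. We invert $F$ with $z$ as advice. Given a challenge $h$, choose $i\in[1:\lambda]$ uniformly and set $h_{i,1-z_i}=h$. Generate all other entries honestly. We know every $a_{j,z_j}$, so we can construct $S^z$, run $\mathcal R$, and apply Proposition IV.2.

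The input of $\mathcal R$ has the correct distribution and is independent of $i$. With probability $\eta$, we obtain a satisfying assignment whose message $z'$ differs from $z$. So with probability at least $\eta/\lambda$, we have $z'_i\ne z_i$, and the assignment contains a preimage of $h$. Since $F$ is one-way, $\eta=\lambda^{-\omega(1)}$. ∎
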